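# A Short Proof of the Error Bound for Multiple Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang showed that, for a uniform mixture of $k$ separated unit cubes in sufficiently high dimension $d$, the error of $d$ clusterings with $2k$ centers each is at most $2\pi e/3$ times that of an optimal clustering with $2^dk$ centers. We give a short, self-contained proof. Its main step integrates the inequality $u\ge 1-e^{-u}$, and it needs no ball volumes, entropy or limits. The proof works in every dimension and gives the smaller constant $\pi e/6$.

## 1. Introduction

Representing a distribution by finitely many points is the common task of clustering and vector quantization (Gray & Neuhoff, 1998; Graf & Luschgy, 2000). In high dimension, an accurate representation can require exponentially many points. One remedy is to combine several small sets of centers, as in product quantization (Jégou et al., 2011). Liang (n.d., Theorem 3.1) proved a guarantee for a scheme of this kind, called multiple clustering, on mixtures of separated cubes.

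The difficulty in that theorem is to bound from below the error of an arbitrary set of $2^dk$ centers. Liang takes an optimal set, conditions on a union of balls around it, compares it with a grid, and applies the asymptotics of the volume of a ball. We know of no other written proof of the theorem, but two classical methods also supply the lower bound. The geometric method compares each Voronoi cell with a ball (Graf & Luschgy, 2000, Lemmas 2.8–2.9), combines the cells by convexity, and estimates the volume of the unit ball. The information-theoretic method is the Shannon lower bound (Shannon, 1959; see Gastpar & Sula, 2024). Its usual proof needs the basic inequalities for entropy and the maximum entropy property of the Gaussian.

We replace these arguments by one pointwise inequality and one Gaussian integral. The underlying ideas are classical. The bound we obtain is Shannon's, and $\pi e/6$ is the familiar loss of scalar quantization (Gray & Neuhoff, 1998). Our exponential weight appears in the variational treatment of Shannon's bound (Berger, 1971, Section 4.3; Kostina, 2015). The closest argument is that of Wang & He (2008, Section II-A), who treat periodic codebooks by bounding the largest Gaussian weight by the sum of all weights and applying Jensen's inequality. Our lower bound is a variant of theirs, normalized so that linearity of expectation suffices. The small sets of centers are Liang's. Our contribution is the resulting proof, which assumes none of the cited results.

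## 2. Clustering and Quantization

We use the notation of Liang (n.d.). Let $P$ be a distribution on $\mathbb R^d$ with a density and a finite second moment, and let $X,Y$ be independent with distribution $P$. The norm is Euclidean, and $U(C)$ is the uniform distribution on $C$.

**Definition** The **$n$-th clustering error for $P$ of order 2** is

$$U_{n,2}(P)=\inf_{\alpha\subset\mathbb R^d,\ 1\le|\alpha|\le n}E\min_{a\in\alpha}\|X-a\|^2 .$$

Write $h(x,\alpha)$ for the point of $\alpha$ nearest to $x$. Ties occur only on finitely many hyperplanes, so they have probability zero.

## 3. Multiple Clustering

Several sets of centers put two points in the same cluster when no set distinguishes them. We define the corresponding error and then prove the bound.

**Definition** The **$m$ fold $n$-th clustering error for $P$ of order 2** is

$$U^m_{n,2}(P)=\inf_{\alpha_1,\dots,\alpha_m}E\Big[\tfrac12\|X-Y\|^2\ \Big|\ h(X,\alpha_i)=h(Y,\alpha_i),\ 1\le i\le m\Big],$$

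where $\alpha_i\subset\mathbb R^d$ and $1\le|\alpha_i|\le n$.

**Theorem 3.1** *Let $P=\frac1k\sum_{j=1}^kU(C_j)$, where the cubes $C_j=x_j+[-\frac12,\frac12]^d$ satisfy*

$$\inf_{x\in C_i,\ y\in C_j,\ i\ne j}\|x-y\|>\max_{1\le j\le k}\ \sup_{x,y\in C_j}\|x-y\|. \tag{1}$$

*Then, for all $d,k\ge1$,*

$$\frac{U^d_{2k,2}(P)}{U_{2^dk,2}(P)}\le\frac{\pi e}{6}<\frac{2\pi e}{3}.$$

**Proof** For the denominator, take any set $\alpha$ of at most $2^dk$ centers, and put

$$u_a=4\pi e\,\|X-a\|^2-\frac d2,\qquad a\in\alpha .$$

The cubes are disjoint, so the density of $P$ is at most $1/k$. The Gaussian integral $\int_{\mathbb R^d}e^{-t\|x\|^2}dx=(\pi/t)^{d/2}$ therefore gives

$$E\,e^{-u_a}\le\frac{e^{d/2}}{k}\,(4e)^{-d/2}=\frac1{2^dk}.$$

Applying $u\ge1-e^{-u}$ to the smallest $u_a$, we get

$$E\min_{a\in\alpha}u_a\ \ge\ E\Big[1-\sum_{a\in\alpha}e^{-u_a}\Big]\ \ge\ 0 .$$

This says that $E\min_{a\in\alpha}\|X-a\|^2\ge d/(8\pi e)$. Hence

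$$U_{2^dk,2}(P)\ge\frac d{8\pi e}. \tag{2}$$

For the numerator, let $\epsilon_1,\dots,\epsilon_d$ be the standard basis and take

$$\alpha_i=\{x_j\pm\tfrac14\epsilon_i:\ 1\le j\le k\},\qquad 1\le i\le d .$$

If $x\in C_j$, then by (1) its nearest center in $\alpha_i$ is one of the two that lie in $C_j$. Thus $h(x,\alpha_i)$ records exactly $j$ and the sign of the $i$-th coordinate of $x-x_j$. Halve each $C_j$ along every axis. Up to a null event, $X$ and $Y$ have the same center in every $\alpha_i$ if and only if they lie in the same one of the resulting cubes $Q$ of side $\frac12$.

Given $X,Y\in Q$, the two points are independent and uniform on $Q$, so $\frac12\|X-Y\|^2$ has conditional mean $d/48$ (Lemma A.1 below). Averaging over $Q$ gives

$$U^d_{2k,2}(P)\le\frac d{48}. \tag{3}$$

Dividing (3) by (2) proves the theorem. ∎

## 4. Conclusion

Liang's bound follows from the inequality $u\ge1-e^{-u}$, the Gaussian integral, and the variance of a uniform random variable. The same proof removes the assumption that $d$ is large and divides the constant by four. We do not claim that $\pi e/6$ is the best constant for this ratio.

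## References

Berger, T. *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.

Gastpar, M. and Sula, E. Shannon bounds for quadratic rate-distortion problems. arXiv:2409.14822, 2024.

Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

Gray, R. M. and Neuhoff, D. L. Quantization. *IEEE Transactions on Information Theory, 44(6)*, pp. 2325–2383, 1998.

Jégou, H., Douze, M., and Schmid, C. Product quantization for nearest neighbor search. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 33(1)*, pp. 117–128, 2011.

Kostina, V. Data compression with low distortion and finite blocklength. arXiv:1510.02190, 2015.

Liang, Y. Preliminary work on multiple clustering. Manuscript, Tsinghua University, n.d.

Shannon, C. E. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record, Part 4*, pp. 142–163, 1959.

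Wang, Q. and He, C. Design and analysis of LDGM-based codes for MSE quantization. arXiv:0801.2423, 2008.

## A. Appendix

**Lemma A.1** *If $V,W$ are independent and uniform on a translate of $[-\frac14,\frac14]^d$, then $E\,\frac12\|V-W\|^2=d/48$.*

**Proof** The coordinates $V_i$ and $W_i$ are independent with the same distribution, so

$$E\,\tfrac12\|V-W\|^2=\sum_{i=1}^d\operatorname{Var}(V_i)=d\int_{-1/4}^{1/4}2s^2\,ds=\frac d{48}.\qquad∎$$
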